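\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\tdo}{\widetilde{O}}
\newcommand{\gth}{g_{\mathrm{thres}}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A Short Proof that SSRGD Escapes Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit SSRGD, the perturbed stochastic recursive gradient method of \citet{li2019}.
Its main guarantee is that it reaches an $(\epsilon,\delta)$-second-order stationary point of a nonconvex finite sum with $\tdo(\sqrt n/\epsilon^2+\sqrt n/\delta^4+n/\delta^3)$ stochastic gradients, with high probability.
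We give a short, self-contained proof for the same algorithm under the same assumptions.
The longest part of the known analysis unrolls the difference of two coupled trajectories and bounds it by a simultaneous induction with its noise.
We replace this part by a one-step inequality for the quadratic form of the Hessian plus a slowly decreasing multiple of the identity.
The only concentration result we quote is Hoeffding's lemma for a bounded scalar variable.
The argument also gives the known rate for online (expectation) problems, with two parameters adjusted.
\end{abstract}

\section{Introduction}

Many objectives in machine learning are nonconvex, and for these a small gradient says little, since the point may be a saddle.
One therefore also asks that the Hessian be nearly positive semidefinite.
For strict saddle functions \citep{ge2015} such points are close to local minima, and in problems such as matrix completion every local minimum is global \citep{ge2016}.

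There are two common ways to reach such points using gradients.
One calls a subroutine that searches for negative curvature \citep{xu2018,allen2018,fang2018}.
The other occasionally perturbs the iterate at random.
Perturbation was analyzed for gradient descent by \citet{jin2017} and for SVRG by \citet{ge2019}, with leading terms $n/\epsilon^2$ and $n^{2/3}/\epsilon^2$.
\citet{li2019} obtained the leading term $\sqrt n/\epsilon^2$ with SSRGD, matching the first-order lower bound of \citet{fang2018} up to logarithms.
The result also appears in the journal version \citep{li2022}.
Related methods were studied on manifolds by \citet{han2020} and for online problems by \citet{chen2022}.

Although SSRGD is simple, its analysis is long.
To our knowledge, the existing proofs for perturbed recursive gradient methods share one scheme; see \citet[Lemma~3]{li2019}, \citet{han2020} and \citet[Appendix~D]{chen2022}.
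They expand the difference of two coupled trajectories in powers of $I-\eta H$, where $H$ is the Hessian at the saddle, and then prove by induction that the leading term dominates.
The noise depends on the increments of the difference, so these need a second expansion.
We show that neither expansion is necessary.
Table~\ref{tab} compares the two proofs.

\begin{table}[h]
\centering\small
\caption{Ingredients of the second-order analysis of SSRGD}\label{tab}
\begin{tabular}{|p{3.4cm}|p{6.2cm}|p{5.2cm}|}
\hline
Step & \citet{li2019} & This paper\\ \hline
Growth of the coupled difference & Unrolled recursion, then a joint induction on upper, lower and noise bounds & One inequality per step, summed (Lemma~\ref{lem:unstable})\\ \hline
Increments of the difference & Second expansion and a bound on $\|\eta H(I-\eta H)^t\|$ & No estimate needed\\ \hline
Estimator error & Matrix Bernstein, then Azuma with exceptional events, done separately for one and for two trajectories & One lemma for both uses, derived from Hoeffding's lemma (Lemma~\ref{lem:error})\\ \hline
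Random stop & Two cases, each with its own success probability & One bad event of probability at most $1/2$ (Lemma~\ref{lem:stop})\\ \hline
\end{tabular}
\end{table}

\subsection{Our Contributions}
\begin{itemize}
\item We reprove the main theorem of \citet[Theorem~2]{li2019} as Theorem~\ref{thm:finite}, with explicit logarithmic factors.
The new ingredient is Lemma~\ref{lem:unstable}, a deterministic instability lemma.
It requires only a bound on the \emph{sum} of the squared errors, which is the same kind of bound that the first-order analysis uses.
\item The proof avoids three steps that need further work in the arXiv text of \citet{li2019}.
There, Azuma's inequality is applied with random increment bounds; the estimate $\|\eta H(I-\eta H)^t\|\le 1/(t+1)$ is used although $H$ has a negative eigenvalue $-\gamma$; and $\gamma/\delta$ is bounded by $1$ although $\gamma\ge\delta$.
\item With a few added lines we obtain the online complexity stated in \citet[Theorem~4]{li2019}.
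For this extension we halve the gradient threshold and cap the epoch length, as explained in Section~\ref{sec:online}.
\end{itemize}

\section{Preliminaries}

\noindent{\bf Notation:}
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean and spectral norms.
The closed ball of radius $r$ about $x$ is $\mathbb B_x(r)$.
A sum over $j<t$ starts at $j=0$.
The symbol $O$ hides absolute constants, and $\tdo$ also hides logarithmic factors.

We minimize a function $f:\R^d\to\R$ that is bounded below and has one of the forms
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x)\quad\text{(finite-sum)},
\qquad\qquad
f(x)=\E_i[f_i(x)]\quad\text{(online)}.
\]
A \emph{sample} is an index $i$, drawn uniformly from $[n]$ in the first case and from the underlying distribution in the second.
Complexity is the number of evaluations of gradients $\nabla f_i$.
We put $\Delta f=f(x_{\mathrm{init}})-\inf f$, where $x_{\mathrm{init}}$ is the initial point.

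\begin{assumption}[Gradient Lipschitz]\label{asp:1}
$\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for all $i,x,y$.
\end{assumption}
\begin{assumption}[Hessian Lipschitz]\label{asp:2}
$\|\nabla^2 f_i(x)-\nabla^2 f_i(y)\|\le \rho\|x-y\|$ for all $i,x,y$.
\end{assumption}
\begin{definition}
We call $x$ an $(\epsilon,\delta)$-second-order stationary point when $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\delta$.
\end{definition}

\section{Simple Stochastic Recursive Gradient Descent}

SSRGD uses the recursive estimator of \citet{nguyen2017}.
Fix a step size $\eta$, an epoch length $m$ and a minibatch size $b$.
Let $I_1,I_2,\dots$ be independent minibatches, each consisting of $b$ independent samples.
The \emph{run from $x_0$} is the infinite sequence given by
\begin{equation}\label{eq:run}
x_{t+1}=x_t-\eta v_t,\qquad
v_t=\begin{cases}
\nabla f(x_t)&\text{if $m$ divides $t$},\\
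v_{t-1}+\frac1b\sum_{i\in I_t}\big(\nabla f_i(x_t)-\nabla f_i(x_{t-1})\big)&\text{otherwise}.
\end{cases}
\end{equation}
The algorithm proceeds in \emph{rounds}, each of which computes an initial segment of a fresh run.

\begin{algorithm}[h]
\caption{SSRGD \citep[Algorithm~2]{li2019}, written by rounds}\label{alg}
\begin{algorithmic}[1]
\STATE $\tx\leftarrow x_{\mathrm{init}}$
\LOOP
\IF{$\|\nabla f(\tx)\|>\gth$}
\STATE \emph{Ordinary round:} draw $K$ uniformly from $[m]$, follow the run from $x_0=\tx$, and set $\tx\leftarrow x_K$
\ELSE
\STATE \emph{Super epoch:} draw $\xi$ uniformly from $\mathbb B_0(r)$, follow the run from $x_0=\tx+\xi$ up to the first $t\ge1$ with $f(x_t)\le f(\tx)-F$ or $t=T$, and set $\tx\leftarrow x_t$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

This differs from the original pseudocode only in notation.
There, $F$ and $T$ are called $f_{\mathrm{thres}}$ and $t_{\mathrm{thres}}$, and the uniform index $K$ is produced by stopping at step $k$ with probability $1/(m-k+1)$.
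As in the original, the function values in the stopping rule are not counted as gradient evaluations.
We say that a round \emph{starts at} the current point $\tx$.

\section{Convergence Results}

Let $\zeta\in(0,1)$ be the allowed failure probability and let $C$ be a sufficiently large absolute constant. Define
\[
\Lambda=2+n+d+\frac L\delta+\frac{\rho\epsilon}{\delta^2}+\frac{L\Delta f}{\epsilon^2}+\frac{\rho^2\Delta f}{\delta^3},
\qquad \iota=C\log\frac\Lambda\zeta\ge8,\qquad \theta=\frac1{50\iota}.
\]
Both theorems use the parameters
\begin{equation}\label{eq:par}
\eta=\frac\theta L,\qquad
T=\Big\lceil\frac{\iota}{\eta\delta}\Big\rceil,\qquad
F=\frac{\theta^3\delta^3}{\rho^2},\qquad
r=\min\Big\{\frac F{2\epsilon},\sqrt{\frac FL}\Big\},
\end{equation}
which are those of \citet{li2019} with a specific choice of the logarithmic factors.
Section~\ref{sec:overview} outlines the proofs and Appendix~\ref{app:proofs} gives them in full.

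\subsection{Nonconvex Finite-sum Problem}

\begin{theorem}\label{thm:finite}
Let Assumptions~\ref{asp:1} and~\ref{asp:2} hold, and let $\epsilon,\delta>0$.
Use the parameters \eqref{eq:par} with $m=b=\lceil\sqrt n\rceil$ and $\gth=\epsilon$.
With probability at least $1-\zeta$, some round of SSRGD starts at an $(\epsilon,\delta)$-second-order stationary point within the first
\[
O\Big(\iota n+\frac{\iota L\Delta f\sqrt n}{\epsilon^2}+\frac{\iota^5L\rho^2\Delta f\sqrt n}{\delta^4}+\frac{\iota^3\rho^2\Delta f\,n}{\delta^3}\Big)
\]
stochastic gradient evaluations.
\end{theorem}

An additive $n$ is implicit in the original statement, since the algorithm cannot move before it has computed one full gradient.
The first term is absorbed by the others whenever $\rho^2\Delta f\ge\delta^3$ or $L\Delta f\ge\epsilon^2\sqrt n$.

\subsection{Nonconvex Online (Expectation) Problem}\label{sec:online}

Here each full gradient, in \eqref{eq:run} and in the test against $\gth$, is replaced by an average over $B$ fresh samples.
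In the definition of $\Lambda$ we replace $n$ by $\sigma^2/\epsilon^2$.

\begin{assumption}[Bounded Noise]\label{asp:3}
$\|\nabla f_i(x)-\nabla f(x)\|\le\sigma$ for all $i,x$.
\end{assumption}

\begin{theorem}\label{thm:online}
Let Assumptions~\ref{asp:1}--\ref{asp:3} hold, with $\epsilon\le\min\{\sigma,\delta^2/\rho\}$ and $\delta\le L$.
Use the parameters \eqref{eq:par} with
\[
\gth=\frac\epsilon2,\qquad b=\Big\lceil\frac{\sigma}{\theta^3\epsilon}\Big\rceil,\qquad B=b^2,\qquad
m=\min\{b,\lceil m_*\rceil\},\quad\text{where } m_*=\frac{\delta^3}{\eta\rho^2\epsilon^2}.
\]
With probability at least $1-\zeta$, some round of SSRGD starts at an $(\epsilon,\delta)$-second-order stationary point within the first
\[
\tdo\Big(\frac{\sigma^2}{\epsilon^2}+\frac{L\Delta f\sigma}{\epsilon^3}+\frac{\rho^2\Delta f\sigma^2}{\epsilon^2\delta^3}+\frac{L\rho^2\Delta f\sigma}{\epsilon\delta^4}\Big)
\]
stochastic gradient evaluations.
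\end{theorem}

\citet[Theorem~4]{li2019} also assumes $\epsilon\le\delta^2/\rho$, but takes $\gth=\epsilon$ and $m=b$.
We halve the threshold because the test is noisy.
We cap $m$ because batch noise may raise $f$ by order $\eta m\sigma^2/B$ in an ordinary round, and for $m=b$ this can exceed the gain $F$ of a super epoch.
The original count does not charge for this increase, and we make no claim for $m=b>\lceil m_*\rceil$.

\section{Overview of the Proofs}\label{sec:overview}

\subsection{Why the Recursion Need Not Be Unrolled}

Following \citet{jin2017}, take two runs near a saddle with Hessian $H$, whose starting points differ along a direction of negative curvature.
We want their difference $w$ to grow.
For intuition, work in continuous time, so that $\dot w=-(Hw+E)$.
The error $E$ is small compared with $\|\dot w\|+\delta\|w\|$, but only on average over time.

The classical way to certify instability, due to Lyapunov and Chetaev, is to exhibit an indefinite quadratic form that grows \citep[Chapter~4]{khalil2002}.
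With $A=H+\mu I$ and $\Psi=-\langle w,Aw\rangle$,
\[
\dot\Psi=2\mu\Psi+2\|Aw\|^2-\dot\mu\|w\|^2+2\langle Aw,E\rangle .
\]
The first term gives exponential growth.
If $\mu$ is constant, only $\|Aw\|^2$ is available to absorb the error.
That is not enough, because $H$ may have eigenvalues near $-\mu$.
We therefore let $\mu$ \emph{decrease} from $\delta/2$ to $\delta/4$ during the super epoch.
The two middle terms then control both $\|w\|^2$ and $\|Hw\|^2$, and they absorb the error after integration.
Lemma~\ref{lem:unstable} is the discrete form of this computation.

\subsection{Finding Second-order Stationary Points}

The lemmas below are stated in the setting of Theorem~\ref{thm:finite}.
Call a quantity \emph{negligible} if it is at most $(\Lambda\iota)^ae^{-\iota/a}$ for an absolute constant $a$ that does not depend on $C$.
This property survives taking square roots and multiplying by $(\Lambda\iota)^{O(1)}$, hence by $m$, $b$ or $T$.
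A negligible quantity is at most $\zeta$ once $C$ is large enough.
\emph{With high probability} means outside an event of negligible probability.

The first lemma bounds the error of the recursive estimator, whatever it is estimating.
We apply it once to gradients and once to differences of gradients.

\begin{lemma}[Estimator Error]\label{lem:error}
For $t\ge0$ and $i\in[n]$, let $g_t^i\in\R^d$ be a function of $I_1,\dots,I_{t-1}$.
Let $g_t$ be the mean of $g_t^i$ over $i$, and let $c_t=\max_i\|g_t^i-g_{t-1}^i\|$ for $t\ge1$.
Put $\hat g_t=g_t$ if $m$ divides $t$, and $\hat g_t=\hat g_{t-1}+\frac1b\sum_{i\in I_t}(g_t^i-g_{t-1}^i)$ otherwise.
With high probability, for all $t\le\max\{m,T\}$,
\[
\sum_{j<t}\|\hat g_j-g_j\|^2\le4\iota\sum_{0<j<t}c_j^2 .
\]
\end{lemma}

The descent bound follows by the cancellation argument of \citet{li2019}.

\begin{lemma}[Descent]\label{lem:descent}
With high probability, the run from a given $x_0$ satisfies, for all $t\le\max\{m,T\}$,
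\begin{equation}\label{eq:descent}
f(x_t)\le f(x_0)-\frac\eta2\sum_{j<t}\|\nabla f(x_j)\|^2-\frac\eta4\sum_{j<t}\|v_j\|^2 .
\end{equation}
\end{lemma}

\head{Large gradients}
The random stop, used in this way by \citet{ge2019}, makes an ordinary round either decrease $f$ or hand over to a super epoch.
Let $D=\eta m\epsilon^2/4$.

\begin{lemma}[Random Stop]\label{lem:stop}
In an ordinary round there is an event of probability at most $1/2$, on which we call the round \emph{wasted}, with the following property.
If the round is not wasted and \eqref{eq:descent} holds, then $\|\nabla f(x_K)\|\le\epsilon$ or $f(x_K)\le f(x_0)-D$.
\end{lemma}

\head{Around saddle points}
The next lemma involves neither $f$ nor any randomness.

\begin{lemma}[Instability]\label{lem:unstable}
Let $\delta\le L$, and let $H$ be symmetric with $\|H\|\le L$.
Let $w_{t+1}=w_t-\eta u_t$ with $\langle w_0,Hw_0\rangle\le-\delta\|w_0\|^2$.
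Suppose that for all $t\le T$,
\begin{equation}\label{eq:hyp}
\sum_{j<t}\|u_j-Hw_j\|^2\le2\theta S_t,
\qquad\text{where}\quad S_t=\sum_{j<t}\big(\|u_j\|^2+\delta^2\|w_j\|^2\big).
\end{equation}
Then $\|w_T\|^2\ge\frac{\delta}{2L}e^{\iota/4}\|w_0\|^2$.
\end{lemma}

A run that fails to decrease $f$ stays near $\tx$; this is the ``improve or localize'' principle of \citet{jin2018}.
The difference of two such runs satisfies \eqref{eq:hyp}, by Lemma~\ref{lem:error} and a Taylor expansion used by \citet{ge2019} and \citet{li2019}.
By Lemma~\ref{lem:unstable} the two runs must have started exponentially close together, which is unlikely.

\begin{lemma}[Escape]\label{lem:escape}
If $\|\nabla f(\tx)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(\tx))\le-\delta$, then with high probability a super epoch starting at $\tx$ decreases $f$ by at least $F$.
\end{lemma}

Since $f$ can decrease by at most $\Delta f$ in total, Theorem~\ref{thm:finite} follows by counting rounds.

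\section{Conclusion}

The second-order guarantee of SSRGD rests on one bound for the summed error of its estimator.
For a single run, the bound shows that $f$ decreases.
For the difference of two runs, it shows that a shifted Hessian form grows.
Lemma~\ref{lem:unstable} does not refer to the estimator, so it applies to any method whose coupled errors satisfy \eqref{eq:hyp}.

\appendix

\section{Tools}

We quote Hoeffding's lemma \citep{hoeffding1963}: if $\E X=0$ and $|X|\le c$, then $\E e^X\le e^{c^2/2}$.
From it we derive a vector Azuma inequality in which the increment bounds may be random.
Close relatives are due to \citet{pinelis1994}, for deterministic bounds, and to \citet[Corollary~8]{jin2019}, for random bounds in a prescribed range.

\begin{proposition}\label{prop}
Let $z_1,\dots,z_M\in\R^d$ be martingale differences for a filtration $(\mathcal F_k)$.
Suppose $\|z_k\|\le\tau_k$, where $\tau_k$ is finite and $\mathcal F_{k-1}$-measurable. Then
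\[
\pr\Big\{\Big\|\sum_kz_k\Big\|^2>\iota\sum_k\tau_k^2\Big\}\le(M+1)e^{-\iota/4}.
\]
\end{proposition}

\begin{proof}
Let $y_k=z_1+\dots+z_k$, $V_k=\tau_1^2+\dots+\tau_k^2$ and $U_k=\|y_k\|^2/V_k$, with the convention $0/0=0$.
Condition on $\mathcal F_{k-1}$, which fixes $V_k$, $U=U_{k-1}$ and $\alpha=\tau_k^2/V_k\in[0,1]$.
Expanding $\|y_{k-1}+z_k\|^2$ gives
\[
U_k\le(1-\alpha)U+\alpha+X,\qquad X=2\langle y_{k-1},z_k\rangle/V_k .
\]
Here $X$ has conditional mean zero and $|X|\le2\sqrt{\alpha U}$.
By Hoeffding's lemma,
\[
\E[e^{U_k/4}\mid\mathcal F_{k-1}]\le\exp\Big(\frac U4+\frac{\alpha(2-U)}8\Big)\le e^{U/4}+1 .
\]
The last step is clear if $U\ge2$, and otherwise the middle expression is at most $e^{1/2}<2$.
Hence $\E e^{U_M/4}\le M+1$, and Markov's inequality gives the claim.
\end{proof}

\section{Missing Proofs}\label{app:proofs}

\subsection{Proofs for Finite-sum Problem}\label{app:finite}

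\begin{proof}[Proof of Lemma~\ref{lem:error}]
Fix $j$ and let $s=m\lfloor j/m\rfloor$. Then
\[
\hat g_j-g_j=\sum_{k=s+1}^j\sum_{i\in I_k}\frac1b\Big((g_k^i-g_{k-1}^i)-(g_k-g_{k-1})\Big).
\]
Reveal the samples one at a time, as in \citet{fang2018}.
The summands are then martingale differences of norm at most $2c_k/b$, and there are at most $mb$ of them.
By Proposition~\ref{prop} and a union bound, with high probability all $j<\max\{m,T\}$ satisfy
\begin{equation}\label{eq:point}
\|\hat g_j-g_j\|^2\le\frac{4\iota}b\sum_{k=s+1}^jc_k^2 .
\end{equation}
Now sum over $j<t$. Each $c_k^2$ occurs at most $m\le b$ times.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
By smoothness and $\eta L=\theta$,
\begin{align*}
f(x_{j+1})-f(x_j)&\le-\eta\langle\nabla f(x_j),v_j\rangle+\frac{\eta\theta}2\|v_j\|^2\\
&=-\frac\eta2\Big(\|\nabla f(x_j)\|^2+(1-\theta)\|v_j\|^2-\|v_j-\nabla f(x_j)\|^2\Big).
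\end{align*}
Apply Lemma~\ref{lem:error} to $g_t^i=\nabla f_i(x_t)$, for which $\hat g_t=v_t$ and $c_t\le\theta\|v_{t-1}\|$.
It gives $\sum_{j<t}\|v_j-\nabla f(x_j)\|^2\le4\iota\theta^2\sum_{j<t}\|v_j\|^2$.
Sum the display over $j<t$ and use $\theta+4\iota\theta^2\le1/2$.
\end{proof}

\head{Large Gradients}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
Generate the run first and draw $K$ afterwards.
Call an index $k$ \emph{large} if $\|\nabla f(x_k)\|>\epsilon$; the index $0$ is large because the round is ordinary.
Declare the round wasted if $K$ is one of the first $\lfloor m/2\rfloor$ large indices in $[m]$.
This has probability at most $1/2$.
If the round is not wasted and $K$ is large, then at least $1+\lfloor m/2\rfloor\ge m/2$ large indices precede $K$.
So \eqref{eq:descent} gives $f(x_K)\le f(x_0)-D$.
\end{proof}

\head{Around Saddle Points}
Under the hypothesis of Lemma~\ref{lem:unstable} or Lemma~\ref{lem:escape} we have $\delta\le L$, and therefore
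\begin{equation}\label{eq:T}
\eta\delta\le1\qquad\text{and}\qquad\iota\le\eta\delta T\le2\iota .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:unstable}]
For $0\le t\le T$ let
\[
\mu_t=\frac\delta2-\frac{\delta t}{4T},\qquad\Psi_t=-\langle w_t,(H+\mu_tI)w_t\rangle .
\]
Fix $t<T$ and write $w=w_t$, $u=u_t$, $\mu=\mu_{t+1}$, $A=H+\mu I$ and $q=u+\mu w$.
Expanding the quadratic form at $w_{t+1}=w-\eta u$ gives
\[
\Psi_{t+1}=-(1+2\eta\mu)\langle w,Aw\rangle+2\eta\langle Aw,q\rangle-\eta^2\langle u,Au\rangle .
\]
The three terms are bounded by
\begin{align*}
-\langle w,Aw\rangle&=\Psi_t+\frac\delta{4T}\|w\|^2\ \ge\ \Psi_t+4\theta\eta\delta^2\|w\|^2
&&\text{by \eqref{eq:T}},\\
2\langle Aw,q\rangle&\ge\|q\|^2-\|u-Hw\|^2
&&\text{since } q-Aw=u-Hw,\\
\eta\langle u,Au\rangle&\le2\theta\|u\|^2
&&\text{since }\|A\|\le2L .
\end{align*}
Also $\|u\|^2\le2\|q\|^2+\frac{\delta^2}2\|w\|^2$ and $8\theta\le1$, so $\|q\|^2\ge4\theta\|u\|^2-2\theta\delta^2\|w\|^2$.
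Altogether,
\[
\Psi_{t+1}-\Psi_t\ge2\eta\mu_{t+1}\Psi_t+\eta\Big(2\theta\big(\|u_t\|^2+\delta^2\|w_t\|^2\big)-\|u_t-Hw_t\|^2\Big).
\]
By \eqref{eq:hyp}, the last term has nonnegative partial sums.
Hence $\Psi_t\ge\Psi_0+2\eta\sum_{j<t}\mu_{j+1}\Psi_j$ for all $t\le T$.
Since $\Psi_0\ge\frac\delta2\|w_0\|^2\ge0$ and $\mu_{j+1}\ge\delta/4$, induction on $t$ gives $\Psi_t\ge(1+\eta\delta/2)^t\Psi_0$.
Using $1+x\ge e^{x/2}$ on $[0,1]$ and \eqref{eq:T}, we conclude that
$L\|w_T\|^2\ge\Psi_T\ge\frac\delta2e^{\iota/4}\|w_0\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
Ignore the stopping rule, and call the run from $\tx+\xi$ \emph{stuck} if $f(x_T)>f(\tx)-F$.
If the run is not stuck, the super epoch stops at a point of value at most $f(\tx)-F$.
So it suffices to show that the probability $p$ of being stuck is negligible.
Put $H=\nabla^2f(\tx)$ and $R=\theta\delta/\rho$.

\smallskip\noindent\emph{Coupling.}
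Fix a unit vector $e_1$ with $\langle e_1,He_1\rangle\le-\delta$.
Draw $\xi'$ uniformly from the chord of $\mathbb B_0(r)$ through $\xi$ parallel to $e_1$.
Let $(x_t',v_t')$ be the run from $\tx+\xi'$ with the same minibatches.
Given the chord and the minibatches, the two runs are independent and identically distributed.
So Jensen's inequality, used as in the forking lemma \citep{bellare2006}, gives
\begin{equation}\label{eq:fork}
p^2\le\pr\{\text{both runs are stuck}\}.
\end{equation}
Let $w_t=x_t-x_t'$, $u_t=v_t-v_t'$ and $g_t^i=\nabla f_i(x_t)-\nabla f_i(x_t')$, so that $\hat g_t=u_t$.
Given $\xi$ and $\xi'$, with high probability both runs satisfy \eqref{eq:descent} and the conclusion of Lemma~\ref{lem:error} holds for these $g_t^i$.
In the next two steps we assume this, and also that both runs are stuck.

\smallskip\noindent\emph{Localization.}
We have $f(x_0)\le f(\tx)+\epsilon r+Lr^2/2\le f(\tx)+F$, so \eqref{eq:descent} gives $\frac\eta4\sum_{j<T}\|v_j\|^2\le2F$.
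By \eqref{eq:T}, $r^2\le F/\delta\le\eta TF\le2\iota F/\delta=R^2/25$.
For $t\le T$, the Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:local}
\|x_t-\tx\|\le r+\eta\sum_{j<T}\|v_j\|\le r+\sqrt{8\eta TF}\le\frac{1+\sqrt8}5R\le R .
\end{equation}
The same holds for $x_t'$.

\smallskip\noindent\emph{Instability.}
For $t\le T$ the segment from $x_t'$ to $x_t$ lies in $\mathbb B_{\tx}(R)$, so Assumption~\ref{asp:2} gives
$\|g_t^i-\nabla^2f_i(\tx)w_t\|\le\rho R\|w_t\|=\theta\delta\|w_t\|$.
Averaging over $i$, and comparing consecutive times using $w_t-w_{t-1}=-\eta u_{t-1}$, we obtain
\[
\|g_t-Hw_t\|\le\theta\delta\|w_t\|,\qquad
c_t\le\theta\big(\|u_{t-1}\|+\delta\|w_{t-1}\|+\delta\|w_t\|\big).
\]
Thus $\sum_{0<j<t}c_j^2\le6\theta^2S_t$, and by Lemma~\ref{lem:error},
\begin{equation}\label{eq:check}
\sum_{j<t}\|u_j-Hw_j\|^2\le2\sum_{j<t}\|u_j-g_j\|^2+2\sum_{j<t}\|g_j-Hw_j\|^2\le(48\iota+2)\theta^2S_t\le\theta S_t .
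\end{equation}
So Lemma~\ref{lem:unstable} applies. Since $\|w_T\|\le2R$, it shows that
$\|\xi-\xi'\|\le h:=R\sqrt{8L/\delta}\,e^{-\iota/8}$.

\smallskip\noindent\emph{Close starting points are unlikely.}
Let $\ell$ be the length of the chord, and let $\omega_k$ be the volume of a $k$-dimensional ball of radius $r$, with $\omega_0=1$.
The projection of $\xi$ onto $e_1^\perp$ has density $\ell/\omega_d$.
Moreover $\omega_d\ge2r\omega_{d-1}/d$, because the ball contains the double cone over its equator. Hence
\[
\pr\{\|\xi-\xi'\|\le h\}\le\E\Big[\frac{2h}\ell\Big]=\frac{2h\,\omega_{d-1}}{\omega_d}\le\frac{hd}r .
\]
This is negligible, since $R/r=\max\{2\rho\epsilon/(\theta\delta)^2,\sqrt{L/(\theta\delta)}\}\le(\Lambda\iota)^{O(1)}$.
So the right side of \eqref{eq:fork} is negligible, and therefore so is $p$.
\end{proof}

\head{Combining the Two Situations}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
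Let $N=\lceil8\Delta f/D+16\Delta f/F+\iota\rceil\le(\Lambda\iota)^{O(1)}$, and let $W$ be the number of wasted rounds among the first $N$.
We apply the lemmas to each round conditionally on the past.
Lemma~\ref{lem:stop} gives $\E\,2^W\le(3/2)^N$, so $\pr\{W\ge3N/4\}\le0.9^N$, which is negligible.
Together with Lemmas~\ref{lem:descent} and~\ref{lem:escape}, this shows that with probability at least $1-\zeta$ the first $N$ rounds have the following properties:
\begin{enumerate}
\item more than $N/4$ of them are not wasted;
\item every ordinary round satisfies \eqref{eq:descent};
\item every super epoch starts at an $(\epsilon,\delta)$-second-order stationary point or decreases $f$ by at least $F$.
\end{enumerate}
Among the first $N$ rounds, take the longest initial segment in which no round starts at an $(\epsilon,\delta)$-second-order stationary point.
No round of the segment increases $f$.
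So the segment contains at most $\Delta f/F$ super epochs, and at most $\Delta f/D$ ordinary rounds that decrease $f$ by $D$ or more.
By Lemma~\ref{lem:stop}, every other round of the segment is wasted, is followed by one of these super epochs, or is the last.
The number of its rounds that are not wasted is therefore at most
\begin{equation}\label{eq:count}
\frac{\Delta f}D+\frac{2\Delta f}F+1\le\frac N8 .
\end{equation}
By property~1 the segment has fewer than $N$ rounds, so the next round starts at an $(\epsilon,\delta)$-second-order stationary point.

An ordinary round uses $O(n+mb)=O(n)$ gradients, and a super epoch uses $O(n+Tn/m+Tb)=O(n+T\sqrt n)$.
The segment thus uses $O(Nn+T\sqrt n\,\Delta f/F)$ gradients.
Substituting \eqref{eq:par} gives the stated bound.
\end{proof}

\subsection{Proofs for Online Problem}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
We go through Appendix~\ref{app:finite} and record what the batch noise adds.
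Maxima over $i$ become essential suprema.
Let $\beta^2=\iota\sigma^2/B\le\iota\theta^6\epsilon^2$.
Since $\epsilon\le\delta^2/\rho$, we have $m_*\ge1/(\eta\delta)\ge1$, so $\max\{m,T\}\le2\iota m_*$ by \eqref{eq:T}.

\smallskip\noindent\emph{Estimator error and descent.}
The batch at time $s$ adds $B$ martingale differences of norm at most $a_s/B$, where $a_s=\sup_i\|g_s^i-g_s\|$.
So the right side of \eqref{eq:point} gains $\iota a_s^2/B$.
In Lemma~\ref{lem:descent} we have $a_s\le\sigma$, so the right side of \eqref{eq:descent} gains at most
$\eta t\beta^2/2\le\iota^2\theta^6\delta^3/\rho^2\le\theta F$.

\smallskip\noindent\emph{Escape.}
In the localization step $2F$ becomes $3F$, and \eqref{eq:local} remains true with $12$ in place of $8$.
To bound $a_s$ for the coupled runs we use Landau's interpolation argument.
The function $\varphi=f_i-f$ has $\|\nabla\varphi\|\le\sigma$ and a $2\rho$-Lipschitz Hessian.
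For a unit vector $y$ and $\tau>0$, it follows that
\[
2\tau\|\nabla^2\varphi(x)y\|\le\|\nabla\varphi(x+\tau y)-\nabla\varphi(x-\tau y)\|+2\rho\tau^2\le2\sigma+2\rho\tau^2 .
\]
Taking $\tau=\sqrt{\sigma/\rho}$ gives $\|\nabla^2\varphi\|\le2\sqrt{\sigma\rho}$, and hence $a_s^2\le4\sigma\rho\|w_s\|^2$.
Each $s$ serves at most $m\le b$ indices $j$, so the right side of \eqref{eq:check} gains at most
\[
\frac{8\iota\sigma\rho}b\sum_{j<t}\|w_j\|^2\le8\iota\theta^3\rho\epsilon\sum_{j<t}\|w_j\|^2\le\theta S_t .
\]
Thus \eqref{eq:hyp} still holds, and so does Lemma~\ref{lem:escape}.

\smallskip\noindent\emph{Counting.}
Put $D=\eta m\epsilon^2/64$ and define $N$ as before.
By Proposition~\ref{prop}, with high probability the gradient estimates in the first $N$ tests all have error at most $\beta\le\epsilon/4$.
Then a super epoch starts whenever $\|\nabla f(\tx)\|\le\epsilon/4$, and only if $\|\nabla f(\tx)\|\le\epsilon$.
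Use Lemma~\ref{lem:stop} with $\epsilon/4$ in place of $\epsilon$.
The guaranteed decrease in an ordinary round, either $0$ or $D$, is now reduced by at most $\eta m\beta^2/2\le\theta\min\{D,F\}$.
So the count goes through with $\Delta f$ replaced by
\[
\Delta'=\Delta f+N\theta\min\{D,F\}\le2\Delta f+F/2 .
\]
The bound in \eqref{eq:count} becomes $N/8+3\theta N\le N/4$, which still suffices.
The number of super epochs in the segment is an integer at most $2\Delta f/F+1/2$, so it is at most $4\Delta f/F$.

Finally, $1/m\le1/b+1/m_*$.
Hence an ordinary round uses $O(B)$ gradients, a super epoch uses $O(\iota B+Tb)$, and
$N=\tdo\big(1+L\Delta f/(b\epsilon^2)+\rho^2\Delta f/\delta^3\big)$.
The total is $\tdo(NB+Tb\,\Delta f/F)$, which is the stated bound.
\end{proof}

\end{document}
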